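# Gaussian Kernel Density Estimators That Remain Robust in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust kernel density estimator (RKDE) is an M-estimator of location in a reproducing kernel Hilbert space. For a class of convex losses it is known to converge to the contaminated density, so its robustness vanishes asymptotically. We show that robustness persists when distances are measured relative to a regularized M-estimator of scatter. We treat the Gaussian kernel, every monotone weight function, and every bandwidth with $\sigma\to0$ and $n\sigma^d\to\infty$, with a ridge that vanishes slowly. The estimator converges in $L^1$ to an explicit monotone reweighting of the sampling density $f$, provided the reweighting is nonzero and $f$ puts no mass at its jumps. Up to normalization, Student weights give $(f-a)_+$ and Huber weights give $f\chi_{\{f\ge a\}}$, where $a$ is a tuning level. This yields exact recovery of a target density under two standard contamination models.

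For Student weights we also prove a finite sample bound that allows any fraction of diffuse outliers. Given a bound on the contaminating density, it attains the minimax rate, up to logarithms, for compactly supported Hölder targets of order at most two. For data on a compact $C^r$ manifold of known dimension $d_0$ with bounded clutter, the same weights confine the retained points to a tube of width $n^{-r/d_0}$, up to logarithms.

**Keywords:** Kernel Density Estimation, Robust Estimation, M-Estimators of Scatter, Christoffel Function, Decontamination

## 1. Introduction

Let $X_1,\dots,X_n$ be points in $\mathbb R^d$ and consider the Gaussian kernel
$$k_\sigma(x,x')=\kappa\, e^{-\|x-x'\|^2/2\sigma^2},\qquad \kappa=(2\pi\sigma^2)^{-d/2}.$$
Write $\mathcal H_\sigma$ for its reproducing kernel Hilbert space (RKHS) and $\Phi_\sigma(x)=k_\sigma(\cdot,x)$. The kernel density estimator (KDE) is $\bar f^n_\sigma=\frac1n\sum_i\Phi_\sigma(X_i)$. The RKDE of Kim and Scott (2012) is a weighted mean $g$ of the same vectors, in which the weight of $X_i$ is a decreasing function of
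$$\|\Phi_\sigma(X_i)-g\|^2_{\mathcal H_\sigma}=\kappa-2g(X_i)+\|g\|^2_{\mathcal H_\sigma}.$$
It was designed to estimate a target density from a contaminated sample. As $\sigma\to0$, however, the constant $\kappa$ dominates every distance. Vandermeulen and Scott (2013) proved, for square integrable densities and a class of strictly convex losses, that the RKDE has the same limit as the KDE. None of the contamination is removed.

In this paper we show that M-estimation in $\mathcal H_\sigma$ does remove contamination once the norm is replaced by a Mahalanobis distance, as is usual in multivariate statistics. For weights $w\in[0,\infty)^n$ and a ridge $\lambda>0$, put
$$\Sigma_w=\frac1n\sum_{i=1}^n w_i\,\Phi_\sigma(X_i)\otimes\Phi_\sigma(X_i),\qquad \ell_w(x)=\left\langle\Phi_\sigma(x),(\lambda+\Sigma_w)^{-1}\Phi_\sigma(x)\right\rangle_{\mathcal H_\sigma}.$$
Let $\varphi:[0,\infty)\to(0,1]$ be a *monotone weight function*, meaning that

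(M1) $\varphi$ is continuous and nonincreasing, with $\varphi(0)=1$;

(M2) $\psi(s):=s\varphi(s)$ is nondecreasing.

For a tuning constant $\nu>0$, the regularized M-estimator of scatter is $\lambda+\Sigma_u$, where
$$u_i=\varphi\big(\ell_u(X_i)/\nu\big),\qquad i=1,\dots,n.\tag{1}$$
We call
$$\hat f^n_\sigma=\frac{\sum_i u_i\Phi_\sigma(X_i)}{\sum_i u_i}$$
the *Mahalanobis RKDE*. Equation (1) has exactly one solution, and iterative reweighting finds it.

Our main result, Theorem 9, identifies the limit of this estimator. With suitable $\lambda$ and $\nu$, the weight of $X_i$ is asymptotically $U(f(X_i)/a)$. Here $f$ is the sampling density, $a$ is a level set by $\nu$, and $U$ is a nondecreasing function determined by $\varphi$. No smoothness or square integrability is required of $f$, only that $f/a$ put no mass at jumps of $U$. Three examples follow.

| Weights | $\varphi(s)$ | Limit before normalization |
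|---|---|---|
| from the loss $\sqrt{1+x^2}-1$ | $(1+s)^{-1/2}$ | $\big(\sqrt{a^2+4f^2}-a\big)/2$ |
| Student | $(1+s)^{-1}$ | $(f-a)_+$ |
| Huber | $\min(1,1/s)$ | $f\chi_{\{f\ge a\}}$ |

For the first loss the ordinary RKDE converges to $f$. The other two limits are the two decontamination transforms studied by Vandermeulen and Scott (2014). Every nondecreasing, right-continuous $U$ with values in $[0,1]$ and $U(\infty)=1$ comes from some $\varphi$ (Lemma 8). Nonzero limits are unchanged if location and scatter are estimated jointly (Proposition 13).

Section 2 contains finite sample guarantees. Section 3 contains the limit theorem and its consequences for exact decontamination.

### 1.1. Related Work

Vandermeulen and Scott (2014) obtained asymptotic decontamination by giving up M-estimation in favor of scaling and projecting the KDE. Their theorem assumes a square integrable density and has no rate. The median-of-means KDE of Humbert et al. (2020) has rates under arbitrary outliers, but its consistency requires their fraction to vanish. Liu and Gao (2019) give pointwise minimax rates under contamination.

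Monotone M-estimators of scatter are due to Maronna (1976); see Kent and Tyler (1991) for Student weights. Existence, uniqueness and computation of the regularized versions are treated by Ollila and Tyler (2014), and Lemma 1 below is essentially known. Couillet et al. (2015) analyze Maronna's weights for high-dimensional elliptical data. Schreurs et al. (2021) use a different robust scatter estimator in an RKHS to detect outliers. We know of no earlier limit theorem for (1) with vanishing bandwidth.

The function $1/\ell_w$ is a regularized Christoffel function. Pauwels et al. (2018) relate it to the density for a fixed kernel and a fixed population measure. In our problem the measure is empirical and depends on its own Christoffel function.

Several ideas in the proofs have precedents. Fejér-type test functions are classical (Máté et al., 1991), as is counting dimensions by time-frequency volume (Landau, 1967). Combining a one-sided pointwise bound with a bound on total mass appears in Simon (2009). Lemma 3 uses a monotonicity of leverage scores familiar from Cohen et al. (2015), and passes from order preservation to $\ell^1$ stability in the manner of Crandall and Tartar (1980). Theorems 2 and 6 are related in spirit to subspace recovery by Tyler's estimator (Zhang, 2016).

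## 2. Finite Sample Robustness

By the Cauchy-Schwarz inequality,
$$\ell_w(x)=\max_{0\ne p\in\mathcal H_\sigma}\frac{p(x)^2}{\lambda\|p\|_{\mathcal H_\sigma}^2+\frac1n\sum_j w_jp(X_j)^2}.\tag{2}$$
In particular $\ell_w$ is nonincreasing in $w$. Define the leverages and the effective dimension by
$$\tau_i(w)=\frac{w_i\ell_w(X_i)}n,\qquad \tau_A(w)=\sum_{i\in A}\tau_i(w),\qquad N(w)=\sum_i\tau_i(w)=\operatorname{tr}\Sigma_w(\lambda+\Sigma_w)^{-1}.$$
The function $N$ is nondecreasing in $w$, because $\Sigma_w(\lambda+\Sigma_w)^{-1}=1-\lambda(\lambda+\Sigma_w)^{-1}$. Let $R(w)_i=\varphi(\ell_w(X_i)/\nu)$ be the reweighting map, and set $u^{(0)}=(1,\dots,1)$ and $u^{(m+1)}=R(u^{(m)})$.

**Lemma 1** *Equation (1) has a unique solution $u$. The iterates $u^{(m)}$ decrease to $u$, and $u$ is nondecreasing in $\nu$. The same holds if the weights outside a given index set are held at zero.*

**Proof** The map $R$ is continuous, preserves order, and is nondecreasing in $\nu$. Hence the iterates decrease to the largest fixed point $u$, which is nondecreasing in $\nu$.

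Let $v$ be another fixed point. Its entries are positive. Suppose $c=\max_j u_j/v_j>1$, attained at $i$. Since $\lambda>0$, we have $\ell_u(X_i)\ge\ell_{cv}(X_i)>\ell_v(X_i)/c$. Multiplying by $u_i/\nu$ gives $\psi(\ell_u(X_i)/\nu)>\psi(\ell_v(X_i)/\nu)$. Now (M2) gives $\ell_u(X_i)>\ell_v(X_i)$, and (M1) gives $u_i\le v_i$, a contradiction. ■

Partition the indices into a nonempty set $I$ of inliers, a set $O$ of diffuse outliers, and a set $B$ of arbitrary outliers. The estimator does not know the partition. Let $\bar f^I_\sigma$ be the KDE of the inliers alone, and measure diffuseness by
$$b_O=\max_{i\in O}\frac1n\sum_{j\in O}k_\sigma(X_i,X_j).$$
The next theorem is deterministic and places no restriction on the size of $O$.

**Theorem 2** *Let $\varphi(s)=1/(1+s)$ and suppose $\nu b_O\le\kappa/4$. Then*
$$\frac1n\sum_i|u_i-\chi_I(i)|\le\eta:=\frac{2N(\chi_I)}\nu+\frac{2\nu\lambda}\kappa+\frac{|B|}n,\qquad \big\|\hat f^n_\sigma-\bar f^I_\sigma\big\|_1\le\frac{2n}{|I|}\,\eta .$$

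For Student weights, (1) says that $G_i(u)=1/n$ for all $i$, where $G_i(w)=w_i/n+\tau_i(w)/\nu$. The following lemma shows that an approximate solution of these equations is close to the true one.

**Lemma 3** *For all $v,w\in[0,\infty)^n$,*
$$\frac1n\sum_i|v_i-w_i|\le\sum_i|G_i(v)-G_i(w)|.$$

**Proof** Let $A=\{i:v_i>w_i\}$ and $z=\max(v,w)$. Since $z\ge v$ with equality on $A$, and $z\ge w$ with equality off $A$,
$$\tau_A(v)\ge\tau_A(z)=N(z)-\tau_{A^C}(z)\ge N(w)-\tau_{A^C}(w)=\tau_A(w).$$
Thus $\sum_A(G_i(v)-G_i(w))\ge\frac1n\sum_A(v_i-w_i)$. Exchange $v$ and $w$ and add the two inequalities. ■

**Proof of Theorem 2** Let $v$ solve (1) with the weights outside $O$ held at zero. If $O$ is nonempty, let $t=\max_jv_j$ be attained at $i\in O$. Taking $p=\Phi_\sigma(X_i)$ in (2) gives $\ell_v(X_i)\ge\kappa/(\lambda+tb_O)$. Since $\varphi(s)\le1/s$,
$$t\le\nu(\lambda+tb_O)/\kappa\le\nu\lambda/\kappa+t/4 .$$
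So every entry of $v$ is at most $2\nu\lambda/\kappa$.

Put $w=\chi_I+v$. We sum the residuals $|G_i(w)-1/n|$ over the three index sets. On $B$ the sum is $|B|/n$, and on $I$ it is $\tau_I(w)/\nu$. On $O$ we have $\tau_i(w)\le\tau_i(v)$, so the sum is
$$\frac{N(v)-\tau_O(w)}\nu\le\frac{N(w)-\tau_O(w)}\nu=\frac{\tau_I(w)}\nu .$$
Because $\tau_I(w)\le N(\chi_I)$, Lemma 3 applied to $u$ and $w$ proves the first claim. The second follows from the inequality $\big\|x/\|x\|_1-y/\|y\|_1\big\|_1\le2\|x-y\|_1/\|y\|_1$. ■

To apply the theorem we need a bound on the effective dimension of the inliers. It is proved in the appendix by truncating the feature expansion.

**Lemma 4** *Let $J$ be a positive integer and $\lambda=\kappa/J!$. If the inliers are covered by $M$ balls of radius $\sigma$, then $N(\chi_I)\le MJ^d+1$.*

For the rest of this section we take $\lambda=\kappa/\lceil\log n\rceil!$ in the corollaries. Then $\lambda/\kappa$ decays faster than every power of $n$.

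Fix $\beta\in(0,2]$ and $\theta\in(0,1)$. Let $\mathcal F$ be the set of pdfs supported in $[0,1]^d$ whose Hölder norm of order $\beta$ on $\mathbb R^d$ is at most a sufficiently large constant.

**Corollary 5** *Let $b\in(0,1]$ and $\varepsilon\in[0,1]$. Let the data be iid from a probability measure $(\theta f_{tar}+q)\,dx+\zeta$, where $f_{tar}\in\mathcal F$, $0\le q\le b$, and $\zeta$ is any measure of mass at most $\varepsilon$. Use Student weights with $\sigma=n^{-1/(2\beta+d)}$ and $\nu=\kappa/(8b+12\kappa\log n/n)$. Then for $n\ge3$,*
$$\mathbb E\big\|\hat f^n_\sigma-f_{tar}\big\|_1\le C\left(n^{-\beta/(2\beta+d)}+b\log^dn+\varepsilon\right).$$
*Every estimator has worst case risk at least $c\,(n^{-\beta/(2\beta+d)}+b+\varepsilon)$ in this model. The constants depend only on $\mathcal F$ and $\theta$.*

The target may be an arbitrarily small fixed fraction of the data. When $\zeta=0$ and $q$ vanishes on the cube, the KDE has limiting error $2(1-\theta)$ however small $b$ is. By Vandermeulen and Scott (2013), so does the RKDE with their losses.

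The weights also detect structure at scales far below the bandwidth.

**Theorem 6** *Suppose $\psi\le1$, $\sigma\le1$, $B$ is empty and $\nu b_O\le\kappa/4$. Let $r\ge1$ be an integer. Let $h\in C^r(\mathbb R^d)$ vanish at every inlier, with all partial derivatives of orders $0,\dots,r$ bounded by one. Then*
$$\max_i u_ih(X_i)^2\le C_{r,d}\,\frac\nu\kappa\left(\lambda+\sigma^{2r}\max_i\bar f^n_\sigma(X_i)\right).$$

**Proof** We use the following fact (Steinwart and Christmann, 2008, Section 4.4). For each center $x$, the functions
$$e_\alpha(y)=\sqrt{\kappa/\alpha!}\;z^\alpha e^{-\|z\|^2/2},\qquad z=(y-x)/\sigma,\quad\alpha\in\mathbb N_0^d,\tag{3}$$
form an orthonormal basis of $\mathcal H_\sigma$.

Let $t$ be the maximum in question, attained at $x=X_i$. We may assume $t>0$, so that $i\in O$. Let $P$ be the Taylor polynomial of $h$ at $x$ of degree $r-1$, and put $p(y)=P(y)e^{-\|z\|^2/2}$. By (3), $\|p\|^2_{\mathcal H_\sigma}\le C/\kappa$. Taylor's theorem gives
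$$p(y)^2\le\left(2h(y)^2+C\sigma^{2r}\|z\|^{2r}\right)e^{-\|z\|^2}\le\left(2h(y)^2+C'\sigma^{2r}\right)k_\sigma(x,y)/\kappa .$$
We have $p(x)=h(x)$, and $u_i\ell_u(x)\le\nu$ because $\psi\le1$. Since $h$ vanishes at the inliers, (2) yields
$$t\le\frac\nu\kappa\left(C\lambda+2tb_O+C'\sigma^{2r}\bar f^n_\sigma(x)\right).$$
The middle term contributes at most $t/2$ and can be absorbed on the left. ■

**Corollary 7** *Let $\mathcal M\subset\mathbb R^d$ be a compact $C^r$ submanifold without boundary, of dimension $1\le d_0<d$. Let the data be iid from a fixed mixture of a law with bounded density on $\mathcal M$ and a law with bounded density on $\mathbb R^d$. Use Student weights with $\sigma^{d_0}=\log^{d+3}n/n$ and $\nu=n/\log^2n$. With probability tending to one, all but $O(n/\log n)$ of the points on $\mathcal M$ have $u_i\ge1/2$, and every point with $u_i\ge1/2$ satisfies*
$$\operatorname{dist}(X_i,\mathcal M)\le C\sigma^r\log^{(d+1)/2}n .$$

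The tuning does not depend on $r$, and no tangent spaces are estimated. Up to logarithms the width is $n^{-r/d_0}$, which for $r\ge2$ is the minimax Hausdorff rate for estimating $\mathcal M$ from clean data (Aamari and Levrard, 2019). For $r=2$, Aamari and Levrard (2018) remove clutter to this accuracy by iterating local principal component analysis.

## 3. Asymptotic Robustness

We first describe the functions that will appear as limits.

### 3.1. Weight Profiles

Set $\varphi(\infty)=\lim_{s\to\infty}\varphi(s)$. For $y\in(0,\infty)$, the map $w\mapsto\varphi(1/(wy))$ is a continuous nondecreasing self-map of $[0,1]$. Its iterates
$$U_0(y)=1,\qquad U_{m+1}(y)=\varphi\big(1/(yU_m(y))\big)$$
decrease to its largest fixed point $U(y)$. We call $U$ the *profile* of $\varphi$, and set $U_m(\infty)=U(\infty)=1$. Student weights have $U(y)=(1-1/y)_+$, and Huber weights have $U(y)=\chi_{\{y\ge1\}}$.

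We will use two implications, valid for $0<y<\infty$:
$$U(y)>0\ \Longrightarrow\ \psi\Big(\frac1{yU(y)}\Big)=\frac1y,\qquad\qquad \psi(s)<\frac1y\ \Longrightarrow\ \varphi(s)\ge U(y).\tag{4}$$
The first restates the fixed point equation. The second is trivial if $U(y)=0$, and otherwise follows from the first by (M2) and (M1).

**Lemma 8** *A function $U:(0,\infty)\to[0,1]$ is the profile of a monotone weight function if and only if it is nondecreasing, right-continuous, and tends to one at infinity.*

The proof is in the appendix.

### 3.2. Limit Theorem and Proof

Let the data be iid from an arbitrary probability measure $\mu$, with Lebesgue decomposition $\mu=f\,dx+\mu_s$. Fix a Lebesgue null Borel set $S$ carrying $\mu_s$, with $S$ empty if $\mu_s=0$. We take $f$ finite off $S$ and set $f=\infty$ on $S$. Note that $f>0$ holds $\mu$-almost everywhere.

Define
$$L=\log(1/\lambda),\qquad D=\frac{\kappa L^{d/2}}{\Gamma(d/2+1)}=(2\pi)^{-d}\operatorname{vol}\big\{\xi:e^{-\sigma^2\|\xi\|^2/2}\ge\lambda\big\}.$$
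The number $D$ counts the dimensions per unit volume that survive the ridge. We assume that, as $n\to\infty$,
$$L\to\infty,\qquad\sigma^2L\to0,\qquad D/n\to0.\tag{5}$$
Whenever $\sigma\to0$ and $n\sigma^d\to\infty$, the choice $L=\min\{1/\sigma,(n\sigma^d)^{1/d}\}$ satisfies (5). The requirement on the bandwidth is therefore the same as for the KDE.

**Theorem 9** *Assume (M1), (M2) and (5), and let $\nu=D/a$ for a fixed $a>0$. Suppose the set of $x$ for which $f(x)/a$ is a jump point of $U$ has $\mu$-measure zero. Then*
$$\frac1n\sum_{i=1}^n\big|u_i-U(f(X_i)/a)\big|\xrightarrow{p}0.\tag{6}$$
*If also $\mu_s=0$ and $Z=\int fU(f/a)\,dx>0$, then*
$$\left\|\hat f^n_\sigma-fU(f/a)/Z\right\|_1\xrightarrow{p}0 .$$
*Both conclusions remain true with $u$ replaced by $u^{(m_n)}$, for any sequence $m_n\to\infty$.*

Say that a statement holds *for most $i$* if the fraction of indices at which it fails tends to zero in probability. The proof plays a pointwise lower bound on the Mahalanobis distances against an upper bound on their weighted sum. The next three lemmas assume (5) and are proved in full in the appendix.

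**Lemma 10** *Let $w:\mathbb R^d\to[0,1]$ be measurable, and let $v\in[0,1]^n$ be random weights with $\frac1n\sum_i(v_i-w(X_i))_+\xrightarrow{p}0$. Then for each $\delta>0$,*
$$D/\ell_v(X_i)\le w(X_i)f(X_i)+\delta\qquad\text{for most } i \text{ with } X_i\notin S.$$

**Proof Sketch** Insert in (2) a function whose Fourier transform is the indicator of nearly all the frequencies counted by $D$. Its normalized square is a Fejér kernel, so the denominator of (2) becomes a weighted KDE. ■

**Lemma 11** *For each compact $Q\subset\mathbb R^d$, uniformly over the data and over $w\in[0,1]^n$,*
$$\frac1D\sum_{i:X_i\in Q}\tau_i(w)\le\operatorname{vol}(Q)+o(1).$$

**Proof Sketch** On a cube, the kernel differs from a periodic kernel by $o(\lambda)$. For a periodic kernel, each Fourier mode contributes at most one to the effective dimension, and the modes not counted by $D$ contribute little. ■

**Lemma 12** *If $w:\mathbb R^d\to[0,1]$ is measurable and vanishes on $S$, then $\big\|\frac1n\sum_iw(X_i)\Phi_\sigma(X_i)-wf\big\|_1\xrightarrow{p}0$.*

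**Proof of Theorem 9** Write $y(x)=f(x)/a$, $y_i=y(X_i)$ and $s_i=\ell_u(X_i)/\nu$.

*Upper bound.* We claim that for each fixed $m$,
$$\frac1n\sum_i\big(u^{(m)}_i-U_m(y_i)\big)_+\xrightarrow{p}0.\tag{7}$$
This is clear for $m=0$. If it holds for $m$, Lemma 10 gives $\nu/\ell_{u^{(m)}}(X_i)\le y_iU_m(y_i)+\delta$ for most $i$ with $X_i\notin S$. The function $t\mapsto\varphi(1/t)$ is nondecreasing and uniformly continuous on $[0,\infty)$, and $U_{m+1}(y_i)=1$ when $X_i\in S$. Hence (7) holds for $m+1$.

For large $n$ we have $u\le u^{(m_n)}\le u^{(m)}$. Also $\int(U_m(y)-U(y))\,d\mu\to0$ as $m\to\infty$. The law of large numbers therefore gives
$$\frac1n\sum_i\big(u_i-U(y_i)\big)_+\le\frac1n\sum_i\big(u_i^{(m_n)}-U(y_i)\big)_+\xrightarrow{p}0.\tag{8}$$

*Lower bound.* Let $E=\{x:y(x)>0,\ U(y(x))>0\}$. Only points in $E$ need a lower bound. By (8) and Lemma 10, for each $\delta'>0$,
$$\psi(s_i)\ge\psi\Big(\frac1{y_iU(y_i)+\delta'}\Big)\qquad\text{for most } i\text{ with }X_i\in E\setminus S .$$
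By (4), the right side increases to $1/y_i$ as $\delta'\downarrow0$. On $S$ we have $1/y=0$. Using the law of large numbers again, for each $\delta>0$,
$$\psi(s_i)\ge1/y_i-\delta\qquad\text{for most } i\text{ with }X_i\in E.\tag{9}$$

Let $Q\subset E$ be a compact set on which $1/y$ is bounded. Equation (1) gives $\psi(s_i)/n=a\tau_i(u)/D$. So Lemma 11 implies
$$\frac1n\sum_{i:X_i\in Q}\psi(s_i)\le a\operatorname{vol}(Q)+o(1).\tag{10}$$
On the other hand,
$$\frac1n\sum_{i:X_i\in Q}\frac1{y_i}\xrightarrow{p}\int_{Q\setminus S}\frac af\,f\,dx=a\operatorname{vol}(Q).$$
Thus $\frac1n\sum_{X_i\in Q}(\psi(s_i)-1/y_i)\le o_p(1)$. By (9) and the boundedness of $1/y$ on $Q$, the negative parts of the summands contribute $o_p(1)$. The positive parts must then contribute $o_p(1)$ as well.

By inner regularity, $\mu(E\setminus Q)$ can be made arbitrarily small. It follows that $\psi(s_i)<1/y_i+\delta$ for most $i$ with $X_i\in E$. For these indices (4) gives
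$$u_i=\varphi(s_i)\ge U\Big(\frac1{1/y_i+\delta}\Big).$$
As $\delta\downarrow0$, the right side increases to the left limit of $U$ at $y_i$. This equals $U(y_i)$ almost surely, by the hypothesis on jumps and, on $S$, by Lemma 8. Hence $\frac1n\sum_i(U(y_i)-u_i)_+\xrightarrow{p}0$. With (8) and $u^{(m_n)}\ge u$, this proves (6) for both sets of weights.

*The density.* Each $\Phi_\sigma(X_i)$ is a pdf. If $\mu_s=0$, then (6) and Lemma 12 show that $\frac1n\sum_iu_i\Phi_\sigma(X_i)$ converges to $fU(f/a)$ in $L^1$, in probability. Its integral converges to $Z>0$, so we may normalize. The same argument applies to $u^{(m_n)}$. ■

Equation (1) measures distance from the origin of $\mathcal H_\sigma$. The literal analogue of the RKDE measures distance from the estimate itself:
$$g=\frac{\sum_iu_i\Phi_\sigma(X_i)}{\sum_iu_i},\qquad V_i=\Phi_\sigma(X_i)-g,\qquad \Sigma^c=\frac1n\sum_iu_iV_i\otimes V_i,$$
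$$u_i=\varphi\big(\langle V_i,(\lambda+\Sigma^c)^{-1}V_i\rangle_{\mathcal H_\sigma}/\nu\big).\tag{11}$$
These are Maronna's joint equations for location and scatter, with a ridge. Brouwer's theorem, applied on $[\varphi(4\kappa/(\lambda\nu)),1]^n$, shows that a solution exists. We do not claim that it is unique.

**Proposition 13** *Under the assumptions of Theorem 9, suppose $\int U(f/a)\,d\mu>0$. Then (6) holds for every measurable choice of solutions of (11). If $\mu_s=0$, then $\|g-fU(f/a)/Z\|_1\xrightarrow{p}0$.*

### 3.3. Exact Decontamination

Let $\mu=(\theta f_{tar}+q)\,dx+\mu_s$, where $f_{tar}$ is any pdf, $\theta>0$ and $q\ge0$. Parts (a) and (c) below correspond to the uniform background model and the level set model of Vandermeulen and Scott (2014). Part (b) adds arbitrary singular contamination, such as point masses or mass on curves. Write $u[a]$ for the solution of (1) with $\nu=D/a$.

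**Corollary 14** *Assume (5). In each case below, the weighted KDE converges to $f_{tar}$ in $L^1$, in probability.*

*(a) Suppose $q=a$ on $\{f_{tar}>0\}$, $q\le a$ elsewhere, and $\mu_s=0$. Use the Student weights $u[a]$. If $\theta$ is known instead of $a$, use $u[\hat a]$, where $\hat a=\sup\{t:\frac1n\sum_iu_i[t]\ge\theta\}$.*

*(b) Suppose $q$ is as in (a), $\theta f_{tar}+q\le a'$, and $\mu_s$ is arbitrary. Use the nonnegative weights $u[a]-u[a']$, formed from Student weights.*

*(c) Suppose $q=0$ and $\theta f_{tar}>a$ on $\{f_{tar}>0\}$, $q<a$ elsewhere, and $\mu_s=0$. Use the Huber weights $u[a]$.*

**Proof** In (a) and (c) we have $fU(f/a)=\theta f_{tar}$, so Theorem 9 applies directly.

For $\hat a$, the mean of $u[t]$ converges to $Z(t)=\int(f-t)_+$ for each $t>0$. This function is continuous and strictly decreasing near $a$, with $Z(a)=\theta$. By Lemma 1, for each small $\delta>0$ we have $u[a+\delta]\le u[\hat a]\le u[a-\delta]$ with probability tending to one. The mean gap between the outer vectors converges to $Z(a-\delta)-Z(a+\delta)$, which vanishes as $\delta\to0$.

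In (b), the weights are nonnegative by Lemma 1. By (6) they are approximated by $w(X_i)$, where $w=U(f/a)-U(f/a')$. This function vanishes on $S$, and off $S$ we have $wf=(f-a)_+=\theta f_{tar}$ almost everywhere. Apply Lemma 12. ■

## 4. Discussion

The loss of robustness found by Vandermeulen and Scott (2013) comes from the choice of distance. The squared RKHS distance is $\kappa$ plus a lower order term that carries the information about the density. The squared Mahalanobis distance behaves like $D$ divided by the retained density, so the density enters at leading order. With this one change, their losses give limits that suppress regions of low density, and Student and Huber weights remove such regions entirely.

The transforms in Theorem 9 can also be reached by modifying a KDE pointwise. What the theorem adds is that classical M-estimators produce them, and that the profiles so produced are exactly those of Lemma 8. Theorem 6 shows that the weights also carry finer information, resolving a smooth support at roughly the $r$th power of the bandwidth.

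Each iteration costs $O(n^3)$ arithmetic operations. Indeed, if $K$ is the Gram matrix, the values $\ell_w(X_i)$ are the diagonal entries of $K(\lambda+\operatorname{diag}(w)K/n)^{-1}$. For Theorem 9, the number of iterations may grow arbitrarily slowly.

We have given no rate in Theorem 9, and Corollary 5 requires the bound $b$ to be known. We have also not treated other kernels, or the regime in which $\sigma^2L$ stays bounded away from zero. In that regime the proof of Lemma 11 breaks down, and we expect the limit to depend on $f$ nonlocally.

## Appendix A. Remaining Proofs

### A.1. Finite Sample Proofs

**Proof of Lemma 4** For each of the $M$ centers, take the functions (3) with $|\alpha|<J$. Let $\Pi$ be the orthogonal projection onto their joint span, which has rank at most $MJ^d$. An inlier $X_i$ has $\|z\|\le1$ for some center, so
$$\|(1-\Pi)\Phi_\sigma(X_i)\|^2_{\mathcal H_\sigma}\le\sum_{|\alpha|\ge J}e_\alpha(X_i)^2=\kappa e^{-\|z\|^2}\sum_{j\ge J}\frac{\|z\|^{2j}}{j!}\le\frac\kappa{J!}=\lambda .$$
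Write $\Sigma=\Sigma_{\chi_I}$. The operator $\Sigma(\lambda+\Sigma)^{-1}$ is bounded by both $1$ and $\Sigma/\lambda$. Hence
$$N(\chi_I)\le\operatorname{rank}\Pi+\operatorname{tr}((1-\Pi)\Sigma)/\lambda\le MJ^d+1.\qquad■$$

Both corollaries use the following bound. Suppose the data are iid from a mixture, and $A$ is the set of indices drawn from a component $\mu'\le\mu$ with $\sup_x\int k_\sigma(x,\cdot)\,d\mu'\le b'$. Then for $n\ge3$, with probability at least $1-1/n$,
$$\max_i\frac1n\sum_{j\in A}k_\sigma(X_i,X_j)\le2b'+\frac{3\kappa\log n}n.\tag{12}$$
To see this, condition on $X_i$. The variables $Y_j=\chi_A(j)k_\sigma(X_i,X_j)/\kappa$, $j\ne i$, are independent and lie in $[0,1]$, so $\mathbb E\exp(\sum_jY_j)\le\exp(2nb'/\kappa)$. Apply Markov's inequality at level $n^{-2}$, add the term $j=i$, and take a union bound.

**Proof of Corollary 5** Let $I$, $O$ and $B$ be the indices drawn from the three components. Outside an event of probability $O(1/n)$, we have $|I|\ge\theta n/2$ and, by (12), $\nu b_O\le\kappa/4$. On the exceptional event the error is at most two.

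Lemma 4 gives $N(\chi_I)\le C\kappa\log^dn$. Since $\nu\le n$ and $\mathbb E|B|\le\varepsilon n$,
$$\mathbb E\eta\le C\Big(b+\frac{\kappa\log n}n\Big)\log^dn+\frac Cn+\varepsilon .$$
Here $\kappa/n$ is a constant times $n^{-2\beta/(2\beta+d)}$. Given $I$, the standard bias and variance bounds give $\mathbb E\|\bar f^I_\sigma-f_{tar}\|_1\le C(\sigma^\beta+(|I|\sigma^d)^{-1/2})$. Theorem 2 now proves the upper bound.

The lower bound $cn^{-\beta/(2\beta+d)}$ is the classical one for clean data, obtained from Assouad's lemma (see Devroye and Györfi, 1985). It persists here because a fixed contamination can be simulated.

For the other terms, take distinct $f_0,f_1\in\mathcal F$. Put $t=c(b+\varepsilon)$, $f'=(1-t)f_0+tf_1$ and $h=\theta(f'-f_0)$. For small $c$ we have $f'\in\mathcal F$, $|h|\le b+\varepsilon$ and $\int h_+=\int h_-\le1-\theta$. Moreover,
$$\theta f_0+h_+=\theta f'+h_- .$$
On each side, assign the fraction $b/(b+\varepsilon)$ of $h_\pm$ to $q$ and the rest to $\zeta$. Complete both sides to probability measures with the same density, bounded by $b$ and supported outside the cube. The two targets then produce the same data distribution, while $\|f'-f_0\|_1\ge c'(b+\varepsilon)$. ■

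**Proof of Corollary 7** Let $I$ index the points on $\mathcal M$ and $O$ the clutter. The inlier law gives mass at most $Ct^{d_0}$ to each ball of radius $t$, so $\sup_x\int k_\sigma(x,\cdot)\,d\mu\le C\kappa\sigma^{d_0}$. Also $n\sigma^d\to0$. By (12), with probability tending to one,
$$b_O\le C\kappa\log n/n,\qquad\max_i\bar f^n_\sigma(X_i)\le C\kappa\sigma^{d_0}.$$
In particular $\nu b_O\le\kappa/4$ for large $n$.

The manifold is covered by $C\sigma^{-d_0}$ balls of radius $\sigma$. Lemma 4 gives $N(\chi_I)\le Cn/\log^3n$, so $\eta=O(1/\log n)$ in Theorem 2. This proves the first claim.

There are finitely many functions $h_j$ as in Theorem 6 that vanish on $\mathcal M$ and satisfy $\max_j|h_j|\ge c\min\{1,\operatorname{dist}(\cdot,\mathcal M)\}$. To construct them, cover $\mathcal M$ by finitely many neighborhoods in which it is a graph $x''=\gamma(x')$, and multiply the coordinates of $x''-\gamma(x')$ by smooth cutoffs. Add one smooth function that vanishes on $\mathcal M$ and equals one outside a small neighborhood of it, and rescale. Theorem 6 gives $u_ih_j(X_i)^2\le C\sigma^{2r}\log^{d+1}n$ for all $i$ and $j$. The right side tends to zero, which proves the second claim. ■

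### A.2. Asymptotic Proofs

**Proof of Lemma 8** A profile is a decreasing limit of the continuous nondecreasing functions $U_m$. It is therefore nondecreasing and right-continuous. For $0<w<1$ and large $y$ we have $\varphi(1/(wy))\ge w$, and then $U_m(y)\ge w$ for all $m$ by induction. Hence $U(y)\to1$.

Conversely, let $U$ have the stated properties. For $t>0$ put
$$Y(t)=\inf\{y:yU(y)\ge t\},\qquad W(t)=t/Y(t).$$
The function $yU(y)$ is strictly increasing where it is positive, so $Y$ is continuous and nondecreasing. Also $Y(t)\ge t$ and $U(Y(t)-)\le W(t)\le U(Y(t))$. It follows that $W$ is positive, continuous and nondecreasing, and tends to one.

Define $\varphi(s)=W(1/s)$ and $\varphi(0)=1$. Then $\psi(s)=1/Y(1/s)$, so (M1) and (M2) hold. A number $w>0$ satisfies $w=\varphi(1/(wy))$ exactly when $Y(wy)=y$, that is, when $U(y-)\le w\le U(y)$. The largest fixed point is therefore $U(y)$. ■

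**Proof of Lemma 10** Recall that $\|p\|^2_{\mathcal H_\sigma}=(2\pi)^{-d}\int|\hat p(\xi)|^2e^{\sigma^2\|\xi\|^2/2}d\xi$. Let $\hat p$ be the indicator of $\{\xi:\sigma^2\|\xi\|^2/2\le L-\sqrt L\}$, and put $D'=D(1-L^{-1/2})^{d/2}$. Then
$$p(0)=\|p\|_\infty=\|p\|_2^2=D',\qquad\lambda\|p\|^2_{\mathcal H_\sigma}\le e^{-\sqrt L}D'.$$
The function $F=p^2/D'$ is a symmetric pdf bounded by $D$. It is a dilate of a fixed pdf, with scale tending to zero. Using $p(\cdot-x)$ in (2) gives
$$\frac{D'}{\ell_v(x)}\le e^{-\sqrt L}+\frac1n\sum_jv_jF(x-X_j).\tag{13}$$

Choose a compact set $Q$ on which $f$ is bounded, say by $M$. Such a set is disjoint from $S$, and $\mu(S^C\setminus Q)$ can be made arbitrarily small. Since $D'/D\to1$, it suffices to bound the sum in (13) by $w(X_i)f(X_i)+\delta/2$ at $x=X_i$, for most $i$ with $X_i\in Q$. With $e_j=(v_j-w(X_j))_+$, we have
$$v_j\le(w\chi_Q)(X_j)+\chi_{Q^C}(X_j)+e_j .$$
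Let $A_i$, $A_i'$ and $A_i''$ be the contributions of these three terms to the sum.

Given $X_i=x$, the term $j=i$ of $A_i$ is at most $D/n$. The rest has mean $(1-1/n)\,F*(wf\chi_Q)(x)$ and variance at most $DM/n$. Since $F*(wf\chi_Q)\to wf\chi_Q$ in $L^1(dx)$ and $f\le M$ on $Q$,
$$\mathbb E\,\chi_Q(X_i)\,|A_i-w(X_i)f(X_i)|\to0 .$$

Next,
$$\mathbb E\,\chi_Q(X_i)A_i'\le\int_{Q^C}F*(f\chi_Q)\,d\mu\to0 .$$
Indeed, the integrand is bounded by $M$ and tends to zero at every point outside the closed set $Q$.

Finally, $\frac1n\sum_i\chi_Q(X_i)A_i''=\frac1n\sum_je_jH_j$, where $H_j=\frac1n\sum_i\chi_Q(X_i)F(X_i-X_j)$. The conditional mean and variance bounds above give $\mathbb EH_j^2\le(M+D/n)^2+DM/n$. Since $e_j^2\le e_j$, the Cauchy-Schwarz inequality shows that $\frac1n\sum_je_jH_j\xrightarrow{p}0$.

Markov's inequality, applied to the three contributions, completes the proof. ■

**Proof of Lemma 11** A compact set is covered by finitely many cubes of total volume arbitrarily close to its own. We may therefore assume that $Q$ is a cube, of side $T_0$. Setting the weights outside $Q$ to zero can only increase the leverages inside. So assume $w$ vanishes outside $Q$, discard the other indices, and put $\gamma_i=w_i/n$. We must bound
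$$N=\operatorname{tr}K(\lambda+K)^{-1},\qquad K_{ij}=\sqrt{\gamma_i\gamma_j}\,k_\sigma(X_i,X_j).$$

Fix $T>T_0$ and let $\Lambda=(2\pi/T)\mathbb Z^d$. By Poisson summation,
$$k'(x,x'):=\sum_{z\in\mathbb Z^d}k_\sigma(x,x'+Tz)=T^{-d}\sum_{\xi\in\Lambda}e^{-\sigma^2\|\xi\|^2/2}e^{\mathrm i\xi\cdot(x-x')}.$$
For small $\sigma$ we have $0\le k'-k_\sigma\le\omega:=e^{-c/\sigma^2}$ on $Q\times Q$, where $c>0$ depends on $T$ and $T_0$. By (5), $\omega/\lambda\to0$. Define $K'$ and $N'$ from $k'$ in the same way. Since $\sum_i\gamma_i\le1$, we have $\|K-K'\|_{op}\le\omega$. Also $\operatorname{tr}(K-K')\le0$.

Completing the square shows that for every symmetric matrix $A$,
$$N\le\operatorname{tr}A^2+\lambda^{-1}\operatorname{tr}\big((1-A)K(1-A)\big),$$
with equality at $A=K(\lambda+K)^{-1}$. Take $A=K'(\lambda+K')^{-1}$, and use the equality case for $K'$. This gives
$$N\le N'+\lambda^{-1}\Big[\operatorname{tr}(K-K')-\operatorname{tr}\big((2A-A^2)(K-K')\big)\Big]\le(1+2\omega/\lambda)N'.$$

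By the Fourier expansion, $K'$ has the same nonzero eigenvalues as a positive operator $\Theta$ on $\ell^2(\Lambda)$ with diagonal entries $T^{-d}e^{-\sigma^2\|\xi\|^2/2}\sum_i\gamma_i$. The operator $\Theta(\lambda+\Theta)^{-1}$ is bounded by both $1$ and $\Theta/\lambda$. With $\Omega=\sqrt{2L}/\sigma$, we obtain
$$N'\le\sum_{\xi\in\Lambda}\min\left\{1,\ T^{-d}e^{-L(\|\xi/\Omega\|^2-1)}\right\}.$$

Fix $L_0>0$. For $L\ge L_0$ the summand is at most $h_0(\xi/\Omega)$, where $h_0(z)$ equals $1$ on the unit ball and $T^{-d}e^{-L_0(\|z\|^2-1)}$ outside it. Since $\Omega\to\infty$, convergence of Riemann sums gives
$$N'\le(T\Omega/2\pi)^d\Big(\int h_0+o(1)\Big).$$
As $L_0\to\infty$, $\int h_0$ tends to the volume of the unit ball. Hence $N/D\le T^d+o(1)$, uniformly in the data and the weights. Let $T\downarrow T_0$. ■

**Proof of Lemma 12** The argument follows the KDE consistency proof of Vandermeulen and Scott (2013). Let $g_n$ be the weighted sum. Then $\mathbb Eg_n=k_\sigma*(wf)\to wf$ in $L^1$, and $\mathbb E\|g_n-\mathbb Eg_n\|_2^2\le\kappa/n\to0$. Thus $g_n\to wf$ in probability in $L^1$ of every ball.

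Also $\int g_n\xrightarrow{p}\int wf$ by the law of large numbers. The mass of $g_n$ outside a ball therefore converges to that of $wf$, which is small for a large ball. Since both functions are nonnegative, the claim follows. ■

**Proof of Proposition 13** Put $\bar u=\frac1n\sum_iu_i$, $d_i=\langle V_i,(\lambda+\Sigma^c)^{-1}V_i\rangle_{\mathcal H_\sigma}$ and $s_i=d_i/\nu$. We compare $d_i$ with $\ell_u(X_i)$. For $p\in\mathcal H_\sigma$,
$$p(X_i)=\langle p,V_i\rangle+\langle p,g\rangle,\qquad\langle p,\Sigma_up\rangle=\langle p,\Sigma^cp\rangle+\bar u\langle p,g\rangle^2 .$$
The Cauchy-Schwarz inequality and (2) give
$$\ell_u(X_i)\le d_i+1/\bar u.\tag{14}$$
Since $\Sigma^c\preceq\Sigma_u$, we also have $\frac1n\sum_iu_id_i=\operatorname{tr}\Sigma^c(\lambda+\Sigma^c)^{-1}\le N(u)$. Applying (14) outside an index set $A$ yields
$$\frac1n\sum_{i\in A}u_id_i\le\tau_A(u)+1 .$$
As $D\to\infty$, inequality (10) continues to hold for every compact $Q$.

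We next bound $\bar u$ from below. The hypotheses provide $y_0<\infty$ with $U(y_0)>0$ and a compact set $Q\subset\{y>y_0\}$ with $\mu(Q)>0$. For this set,
$$a\operatorname{vol}(Q)=\int_Qy^{-1}d\mu<\mu(Q)/y_0 .$$
By (10), with probability tending to one, a fixed positive fraction of the indices have $\psi(s_i)<1/y_0$. These have $u_i\ge U(y_0)$ by (4). So $\bar u$ is bounded away from zero, and (14) gives $s_i\ge\ell_u(X_i)/\nu-o_p(1)$ uniformly in $i$.

Consequently Lemma 10, applied with $v=u$, holds with $a/s_i$ in place of $D/\ell_u(X_i)$. Since $u_i=\varphi(s_i)$, the induction that proved (7) now shows that $\frac1n\sum_i(u_i-U_m(y_i))_+\xrightarrow{p}0$ for every $m$. This gives (8) for $u$, and then (9). The rest of the proof of Theorem 9 uses only (4), (9), (10) and Lemmas 8 and 12, so it applies unchanged. ■

## References

E. Aamari and C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete Comput. Geom.*, 59, 2018.

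E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*, 47, 2019.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*, 2015.

R. Couillet, F. Pascal, and J. W. Silverstein. The random matrix regime of Maronna's M-estimator with elliptically distributed samples. *J. Multivariate Anal.*, 139, 2015.

M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78, 1980.

L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

P. Humbert, B. Le Bars, L. Minvielle, and N. Vayatis. Robust kernel density estimation with median-of-means principle. arXiv:2006.16590, 2020.

J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.*, 19, 1991.

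J. Kim and C. Scott. Robust kernel density estimation. *J. Machine Learning Res.*, 13:2529–2565, 2012.

H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117, 1967.

H. Liu and C. Gao. Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Stat.*, 13:3613–3653, 2019.

R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4, 1976.

A. Máté, P. Nevai, and V. Totik. Szegő's extremum problem on the unit circle. *Ann. of Math.*, 134, 1991.

E. Ollila and D. E. Tyler. Regularized M-estimators of scatter matrix. *IEEE Trans. Signal Process.*, 62, 2014.

E. Pauwels, F. Bach, and J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. In *Advances in Neural Information Processing Systems*, 2018.

J. Schreurs, I. Vranckx, M. Hubert, J. A. K. Suykens, and P. J. Rousseeuw. Outlier detection in non-elliptical data by kernel MRCD. *Stat. Comput.*, 31, 2021.

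B. Simon. Weak convergence of CD kernels and applications. *Duke Math. J.*, 146, 2009.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

R. A. Vandermeulen and C. D. Scott. Consistency of robust kernel density estimators. In *Conference on Learning Theory*, pages 568–591, 2013.

R. A. Vandermeulen and C. D. Scott. Robust kernel density estimation by scaling and projection in Hilbert space. In *Advances in Neural Information Processing Systems*, pages 433–441, 2014.

T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Inf. Inference*, 5, 2016.
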